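# The Exact Worst-Case Limit of Satisfiability Losses: Casting Loss Design to a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial label learning (PLL) and neuro-symbolic learning turn logical constraints on hidden labels into differentiable losses. We determine how far the design of such losses can go. Fix any finite set of constraint types and any positive noise level. Consider all smooth, bounded-below objectives that have one term per constraint, treat the model's outputs as free variables, and allow a randomized read-out. We prove that the best worst-case fraction of violated constraints at approximate second-order stationary points *equals the integrality gap curve of the basic semidefinite program*. For first-order stationary points, and for convex losses, it equals the gap curve of the basic linear program. No complexity assumption is used. With known results on these gaps, it follows that noiseless constraints can be satisfied to arbitrary accuracy at all second-order points exactly when the constraint language has bounded width. At positive noise, the obstruction also holds for arbitrary losses on finite output sets: from a suitable initialization, single-site sampling at any fixed temperature stays trapped for exponential time.

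## 1 Introduction

Weak supervision often takes the form of a logical statement. In PLL, an annotator says that the gold label belongs to a candidate set (Cour et al., 2011). Other annotators may say that two images show different species, that two digits sum to nine, or that exactly one of three samples is positive.

The paper *Enhancing Deep Partial Label Learning via Casting it to a Satisfiability Problem* (Anonymous), which we call the source paper, treats a candidate set $s$ as a clause. It trains softmax scores $f$ with

$$\ell^{SAT}(f,s)=-\log\Big(1-\prod_{j\in s}(1-f^j)\Big).$$

It attributes its gains partly to a preference for low-entropy outputs, and proposes logical constraints more generally as a direction for weakly supervised learning. Its error bound is useful once the training loss is small. The loss is not convex, however, and local optimization may stop earlier.

Finding a bad local minimum of one loss would not settle the matter. One could change the t-norm, restore the mutual exclusiveness clauses, add a regularizer, or give the model a richer output.

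*What is the best guarantee that any such loss can have?* We answer this question for objectives that sum over constraints, in the worst case over datasets and stationary points. Our **main contributions** are as follows.

**Methodology.** We turn any solution of a semidefinite relaxation into a dataset whose gold labels are hidden from the first two derivatives of every loss (Lemma 4.2).

**Theory.** At every positive noise level, we determine the optimal first- and second-order guarantees exactly (Theorem 5.3). The losses that approach them have an output dimension independent of the dataset, and use a randomized read-out. Without noise we obtain a dichotomy (Corollary 5.4). We also prove an exponential trapping time that needs no smoothness (Theorem 5.5).

**Consequences.** A low-entropy preference provably helps: for noiseless binary cannot-link constraints, it lowers the worst-case error from $1/2$ to any $\varepsilon>0$. For parity constraints on three bits, no loss in our class has a worst-case guarantee better than guessing.

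Proofs are in the appendix.

## 2 Related Work

Statistical guarantees for PLL rest on ambiguity conditions (Cour et al., 2011; Liu & Dietterich, 2014), which Wang et al. (2023) extend to constraints on several inputs. Semantic losses (Xu et al., 2018) apply to general formulas. Van Krieken et al. (2024) study their non-convexity and disconnected minima, and Karalias et al. (2026) analyze particular objectives for gradient-based SAT solving. Our results optimize over the choice of objective. A discrete precedent for that viewpoint is non-oblivious local search (Khanna et al., 1998).

Raghavendra (2008) proves that the basic semidefinite program (SDP) is optimal among polynomial-time algorithms for constraint satisfaction with imperfect completeness, assuming the Unique Games Conjecture. Our lower bound reaches the same curve unconditionally for loss landscapes. It also applies to perfectly satisfiable data, and one dataset works against all losses and output dimensions.

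Our upper bound builds on established ideas:

- Low-rank factorizations of SDPs are due to Burer & Monteiro (2003).
- Mei et al. (2017) bound their local optima in fixed rank for MaxCut and synchronization.
- Repairing nearly feasible solutions and rounding through a finite net follow Raghavendra & Steurer (2009).
- SATNet (Wang et al., 2019) and the graph networks of Yau et al. (2024) bring SDPs into neural models.

The lifted dataset is a weighted product of an instance with its constraint language. Related constructions appear in lower bounds for counting logics (Cai et al., 1992) and constant-time algorithms (Yoshida, 2011). Fukumizu & Amari (2000) embed critical points by duplicating neurons. Our trapping proof uses the free-energy-well method (see Ben Arous et al., 2020). To our knowledge, the Hessian identity of Lemma 4.2 and the resulting characterization over all losses are new.

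## 3 Preliminaries

**Constraints.** The label space is $[C]$, with $C\ge2$, and $\Delta_C$ is its probability simplex. A *language* $\Gamma$ is a finite set of nonempty relations $R\subseteq[C]^r$, where the arity $r$ may vary. Candidate sets are the relations of arity one.

A *dataset* $I$ consists of a finite set $X$ of inputs and a probability distribution on constraints $c=(R,x_1,\dots,x_r)$. The inputs in a constraint are distinct, and every input occurs in a constraint of positive weight. We write $\mathrm{opt}(I)$ for the least weight violated by any labeling. If the gold labels violate at most an $\eta$ fraction of the constraints, then $\mathrm{opt}(I)\le\eta$.

**Loss designs.** For $k\in\{1,2\}$, a *design of order $k$* consists of:

- an output dimension $D$;
- bounded-below, $k$ times continuously differentiable losses $\ell_R:(\mathbb R^D)^r\to\mathbb R$;
- a tolerance $\tau>0$;
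- a random *read-out* $\rho:\mathbb R^D\to\Delta_C$.

These are fixed before the dataset is seen. For outputs $p=(p_x)_{x\in X}$, the objective is

$$L_I(p)=\mathbb E_c\,\ell_R(p_{x_1},\dots,p_{x_r}).$$

To predict, draw $\rho$ once and then draw each label independently from $\rho(p_x)$. Let $\mathrm{err}_I(p)$ be the expected violated weight. The SAT loss on logits with argmax prediction is a design. So are semantic losses, with or without exclusiveness clauses.

**Stationary points.** Put $\|\xi\|^2=\mathbb E_c\sum_i|\xi_{x_i}|^2$. Outputs $p$ are *stationary of order 1* if $|\nabla L_I(p)[\xi]|\le\tau\|\xi\|$ for all $\xi$. They are *stationary of order 2* if also $\nabla^2L_I(p)[\xi,\xi]\ge-\tau\|\xi\|^2$. *Exact* stationarity means $\tau=0$. The best guarantee of any design is

$$\mathcal E_k(\eta)=\inf_{\text{designs}}\ \sup_{\mathrm{opt}(I)\le\eta}\ \sup_{p\text{ stationary of order }k}\mathrm{err}_I(p).$$

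**Relaxations.** We index vectors and matrices by $\{0\}\cup(X\times[C])$. A subscript $c$ restricts them to index $0$ and the blocks of the inputs in $c$. For $a\in[C]^r$, let

$$b_a=(1,e_{a_1},\dots,e_{a_r}),\qquad B^1_a=b_a,\qquad B^2_a=b_ab_a^\top.$$

A *solution of order $k$* consists of distributions $\mu_c$ on $[C]^r$ and a vector ($k=1$) or positive semidefinite matrix ($k=2$) $Y$, such that

$$Y_c=\mathbb E_{a\sim\mu_c}B^k_a\quad\text{for every }c.$$

Its *cost* is $\mathbb E_c\,\mu_c(a\notin R)$. We write $f_x\in\Delta_C$ for its marginal at $x$. Minimizing the cost gives the basic linear program for $k=1$ and the basic SDP for $k=2$. Their *gap curves* are

$$G_k(\eta)=\sup\{\mathrm{opt}(I):I\text{ has a solution of order }k\text{ and cost at most }\eta\}.$$

Weighted disjoint unions show that $G_k$ is concave. It is therefore continuous on $(0,\infty)$.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Outside Appendix A.4, constants in $O(\cdot)$ depend only on $\Gamma$ and $C$.

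## 4 Methodology

### 4.1 From a relaxation to a dataset

Given a solution for $I$, define the *lifted dataset* $\tilde I$ as follows. Its inputs are the pairs $(x,a)$ with $f_x(a)>0$. We regard $x$ as a context and $a$ as the gold label. To generate a constraint, draw $c=(R,x_1,\dots,x_r)$, draw $a\sim\mu_c$, and return

$$\big(R,(x_1,a_1),\dots,(x_r,a_r)\big).$$

The weight violated by the gold labels equals the cost of the solution.

Outputs $p$ on $I$ give *collapsed outputs* $\tilde p_{(x,a)}=p_x$ on $\tilde I$, which depend only on the context. Every lifted constraint sees the same outputs as the constraint it came from. Hence, for every read-out,

$$\mathrm{err}_{\tilde I}(\tilde p)=\mathrm{err}_I(p)\ge\mathrm{opt}(I).\tag{1}$$

**Example 4.1.** *Take two labels and four contexts. On each triple of contexts, impose both even and odd parity with equal weight, so that $\mathrm{opt}(I)=1/2$. Let $\mu_c$ be uniform on the satisfying tuples. Its coordinates are pairwise independent, so this is an order-2 solution of cost zero.*

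*The lift has eight inputs and 32 constraints, and its gold labeling is the only satisfying one. Indeed, the difference modulo 2 from any other solution sums to zero on every triple with distinct contexts. It is therefore constant, and hence zero. Collapsed outputs nevertheless have label accuracy exactly $1/2$.*

**Lemma 4.2 (Lifting).** *Let $\tilde I$ come from an order-2 solution. For every direction $\xi$ on $\tilde I$ there is a random direction $\zeta$ on $I$ such that, for all twice continuously differentiable losses and all $p$,*

$$\nabla L_{\tilde I}(\tilde p)[\xi]=\mathbb E\,\nabla L_I(p)[\zeta],\qquad \nabla^2L_{\tilde I}(\tilde p)[\xi,\xi]=\mathbb E\,\nabla^2L_I(p)[\zeta,\zeta],\qquad \|\xi\|^2=\mathbb E\|\zeta\|^2.$$

*For an order-1 solution and continuously differentiable losses, the gradient identity holds with a deterministic $\zeta$ satisfying $\|\zeta\|\le\|\xi\|$.*

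### 4.2 From a relaxation to a loss

Fix a small $\varepsilon>0$, and set $\beta=\varepsilon^{-3}$ and $m=\lceil\varepsilon^{-4}\rceil$.

For $k=1$, the output is a score vector $z_x\in\mathbb R^C$. For $k=2$, it also contains an embedding $V_x\in\mathbb R^{C\times m}$. Stack the scores into $z=(1,(z_x)_x)$, and stack the embeddings below a zero row to form $V$. Put

$$Y(p)=z\quad(k=1),\qquad Y(p)=zz^\top+VV^\top\quad(k=2).$$

Define

$$\phi^0_R(Z)=\min_\mu\Big\{\mu(a\notin R)+\beta\,\big|Z-\mathbb E_\mu B_a^k\big|^2\Big\},\qquad \phi_R(Z)=\mathbb E\,\phi^0_R(Z+W).\tag{2}$$

Here $\mu$ ranges over distributions on $[C]^r$, and $W$ is a centered isotropic Gaussian with $\beta\,\mathbb E|W|^2=\varepsilon$. The *moment loss* of a constraint $c$ is $\phi_R(Y(p)_c)$. It is smooth and nonnegative, and for $k=1$ it is convex.

## 5 Theoretical Analysis

### 5.1 No loss improves on the relaxation

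**Theorem 5.1.** *Let $I$ have an order-$k$ solution of cost at most $\eta$. Then its lift satisfies $\mathrm{opt}(\tilde I)\le\eta$, and the following hold for every design of order $k$.*

1. *There is a stationary point of order $k$ on $\tilde I$ with error at least $\mathrm{opt}(I)$.*
2. *If $L_I$ attains its infimum, this point can be taken exactly stationary.*
3. *If in addition $k=2$, an arbitrarily small $C^2$ perturbation of the losses makes it a strict local minimum. A collapsed strict local minimum persists under all sufficiently small further $C^2$ perturbations of the losses.*

The dataset does not depend on the design. Example 4.1 thus works against every loss in every output dimension.

### 5.2 The moment loss matches the relaxation

**Theorem 5.2.** *Let $k\in\{1,2\}$ and $\eta\in[0,1]$, and let $\varepsilon$ be sufficiently small. The moment loss with tolerance $\tau=\varepsilon$ has a read-out, drawn from finitely many lookup tables, such that*

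$$\mathrm{err}_I(p)\le G_k\big(\eta+O(\varepsilon)\big)+O(\varepsilon)$$

*for every dataset with $\mathrm{opt}(I)\le\eta$ and every stationary point $p$ of order $k$. The output dimension is $C$ for $k=1$ and $O(\varepsilon^{-4})$ for $k=2$.*

*Proof sketch.* A suitable curve moves $Y(p)$ toward the gold moment matrix at second order, so stationary points have small loss. Small loss gives a nearly feasible relaxation. The minimax theorem then supplies one read-out for all datasets.

Combining the two theorems with the continuity of $G_k$ gives our main result.

**Theorem 5.3 (The limit of loss design).** *For every finite language and $k\in\{1,2\}$,*

$$\boxed{\ \mathcal E_k(\eta)=G_k(\eta)\quad\text{for all }0<\eta\le1.\ }$$

*At zero noise, $G_k(0)\le\mathcal E_k(0)\le\lim_{\eta\downarrow0}G_k(\eta)$.*

For convex losses, first-order stationarity implies second-order stationarity. Since the order-1 moment loss is convex, the best convex guarantee at $\eta>0$ is $G_1(\eta)$. The largest possible benefit of non-convexity is therefore exactly $G_1(\eta)-G_2(\eta)$.

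### 5.3 Which constraints admit a good loss

A language has *bounded width* if some fixed level of local consistency checking detects all its unsatisfiable datasets (Feder & Vardi, 1998). We use two published results about the basic SDP.

- If $\Gamma$ has bounded width, then $G_2(\eta)\to0$ as $\eta\downarrow0$ (Barto & Kozik, 2016; see also Brakensiek et al., 2023).
- Otherwise, some unsatisfiable instance has an SDP solution of cost zero, so $G_2(0)>0$ (Thapper & Živný, 2018).

Repeated inputs in the second result cause no difficulty. Replace each input by many perfectly correlated copies and impose the constraints on distinct copies. From a satisfying labeling of the copies, the most frequent labels would satisfy the original instance.

**Corollary 5.4 (Dichotomy).** *$\mathcal E_2(0)=0$ if and only if $\Gamma$ has bounded width. If it does not, there are a fixed satisfiable dataset and a constant $\varepsilon_\Gamma>0$ such that every design of order 2 has a second-order stationary point with error at least $\varepsilon_\Gamma$.*

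### 5.4 Trapping under noisy updates

One might hope to escape by adding noise to the updates, or by using a nonsmooth loss. The next theorem covers arbitrary losses on finite output sets, such as outputs of fixed numerical precision. Any fixed temperature can be absorbed into the loss.

**Theorem 5.5.** *Let $0<\eta\le1$ and $\theta<G_2(\eta)$. There are datasets $I_n$ with $\Theta(n)$ inputs and $\mathrm{opt}(I_n)\le\eta$ with the following property.*

*Fix any finite set $M$ and losses $\ell_R:M^r\to\mathbb R$, independent of $n$. There are $\alpha>0$ and an initialization with independent outputs, whose laws depend only on the contexts, such that the following holds. Every Markov chain that changes one output per step and leaves $e^{-nL_{I_n}}$ invariant has, with probability $1-o(1)$, error at least $\theta$ under every read-out throughout its first $e^{\alpha n}$ steps.*

**Remark 5.6 (Networks).** Suppose a twice differentiable network with weights $\omega$ produces the outputs $p(\omega)$. If $p(\omega)$ is exactly stationary, the chain rule shows that $\omega$ is exactly stationary of the same order. The exact traps therefore occur in every such network that can represent them. The converse holds wherever the Jacobian of $p$ is surjective, so Theorem 5.2 applies to exactly stationary weights with that property.

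## 6 Case Studies

**Binary cannot-link constraints.** Let $C=2$ and $\Gamma=\{\neq\}$. Complete graphs and random labelings show that $G_1\equiv1/2$. The SDP curve is that of MaxCut (Goemans & Williamson, 1995; Feige & Schechtman, 2002). Thus

$$\mathcal E_1(\eta)=\tfrac12,\qquad \mathcal E_2(\eta)=\frac{\arccos(1-2\eta)}{\pi}\qquad(0\le\eta\le0.15).$$

**A low-entropy preference suffices in the noiseless case.** For the same language, use one logit per input and predict its sign. For $\sigma>0$, take

$$\ell(z_1,z_2)=\sigma^{-3}(z_1+z_2)^2+\psi(z_1)+\psi(z_2),\qquad \psi(z)=\tfrac12z^2-\sqrt{z^2+\sigma^2}.$$

For small $\sigma$, the term $\psi$ penalizes undecided logits. Direct differentiation gives

$$\psi''(z)-z\psi'(z)\le\tfrac54-\tfrac1{3\sigma}\mathbb 1\{|z|\le\sigma\}.$$

Let $h\in\{\pm1\}^X$ satisfy all constraints. A constraint violated by the logits has either some $|z_i|\le\sigma$ or $|z_1+z_2|>2\sigma$. At an exact second-order stationary point, it follows that

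$$0\le\nabla^2L_I[h,h]-\nabla L_I[z]\le\tfrac52-\tfrac1{3\sigma}\,\mathrm{err}_I(z).$$

The error is at most $7.5\sigma$ on every satisfiable dataset.

**Other supervision.** Corollary 5.4 and standard facts about bounded width give the following classification. Each row may also include all candidate sets.

| Constraints | Is $\mathcal E_2(0)=0$? |
|---|---|
| Must-link constraints | Yes |
| Boolean Horn rules of bounded length | Yes |
| Boolean clauses with two literals | Yes |
| Sums of two digits | Yes |
| Sums of three digits | No |
| Label counts in bags of three | No |
| Cannot-link constraints with $C\ge3$ | No |
| Parities of three bits | No: $\mathcal E_2(0)=1/2$ |

## 7 Conclusions

For smooth objectives that sum over constraints, worst-case loss design at positive noise has exactly the power of the basic SDP. Convex loss design has the power of the basic linear program. Without noise, bounded width decides whether arbitrarily small error can be guaranteed at second-order stationary points.

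These results concern violated training constraints. They show that traps exist, but not that every initialization reaches one. They do not cover objectives that couple inputs sharing no constraint, such as batch contrastive terms. Where the SDP gap is large, a better guarantee must use something outside this model, such as structure in the data, the architecture, or the initialization.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

Since $Y\succeq0$ and $Y_{00}=1$, the Schur complement of $Y_{00}$ is positive semidefinite. Let $g=(g_{x,a})$ be Gaussian with that covariance and with mean $(f_x(a))$. Then $\mathbb E(1,g)(1,g)^\top=Y$. Define

$$\zeta_x=\sum_{a:\,f_x(a)>0}g_{x,a}\,\xi_{(x,a)}.\tag{3}$$

Fix a constraint $c$. Because $Y_c=\mathbb E_{\mu_c}b_ab_a^\top$, the random tuples

$$(\zeta_{x_i})_{i\le r}\qquad\text{and}\qquad(\xi_{(x_i,a_i)})_{i\le r},\quad a\sim\mu_c,$$

have the same first and second moments.

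At $\tilde p$, every constraint lifted from $c$ evaluates $\ell_R$ at the same point $(p_{x_1},\dots,p_{x_r})$. Its gradient and Hessian there are fixed linear and quadratic forms, so they have the same expectations on the two tuples. The same is true of the squared norm. Averaging over $c$ proves the three identities.

For an order-1 solution, use $g_{x,a}=f_x(a)$. The first moments agree, and Jensen's inequality gives the norm bound. ∎

### A.2 Proof of Theorem 5.1

The gold labeling gives $\mathrm{opt}(\tilde I)\le\eta$.

**Part 1.** For $\lambda>0$, let $p$ minimize $L_I(p)+\lambda\|p\|^2$. A minimizer exists because $L_I$ is bounded below. Comparison with $p=0$ shows that $\nabla L_I(p)$ has norm

$$2\lambda\|p\|\le2\sqrt{\lambda\,(L_I(0)-\inf L_I)}.$$

For $k=2$, also $\nabla^2L_I(p)[\zeta,\zeta]\ge-2\lambda\|\zeta\|^2$. So $p$ is stationary when $\lambda$ is small. By Lemma 4.2, $\tilde p$ is stationary with the same tolerance, and (1) bounds its error.

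**Part 2.** Take $p$ to be a minimizer of $L_I$.

**Part 3.** Choose a smooth, nonnegative, compactly supported function $\chi$ that equals $|u-p_x|^2$ near each of the finitely many points $p_x$. Add $\lambda\sum_i\chi(u_i)$ to every $\ell_R(u_1,\dots,u_r)$.

The gradient at $p$ remains zero, and the Hessian is now at least $2\lambda\|\cdot\|^2$. Lemma 4.2 transfers both facts to $\tilde p$. After a sufficiently small further perturbation, $L_I$ has a nearby critical point with positive definite Hessian, and this point lifts in the same way. ∎

### A.3 Proof of Theorem 5.2

The function $\phi^0_R$ is convex, being a partial minimum of a jointly convex function. The function $\phi^0_R-\beta|\cdot|^2$ is a minimum of affine functions, so it is concave. Gaussian averaging therefore gives

$$\phi^0_R\le\phi_R\le\phi^0_R+\varepsilon,\qquad0\preceq\nabla^2\phi_R\preceq2\beta\,\mathrm{Id}.\tag{4}$$

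Write $\ell_c=\phi_R(Y(p)_c)$ and $L=L_I(p)$. Since the $B_a^k$ are bounded, (2) implies

$$|Y(p)_c|^2=O(1+\ell_c/\beta).\tag{5}$$

**Lemma A.1.** *If $\mathrm{opt}(I)\le\eta$, every stationary point of order $k$ has $L\le\eta+O(\varepsilon)$.*

*Proof.* Let $h$ be an optimal labeling. Put $b=(1,(e_{h(x)})_x)$ and $u=b-z$. By (4), the outputs with scores $b$ and zero embeddings have loss at most $\eta+\varepsilon$.

For $k=1$, convexity and (5) give

$$L\le\eta+\varepsilon+\tau\|u\|\le\eta+O(\varepsilon)(1+L).$$

For $k=2$, let $v$ be a standard basis vector of $\mathbb R^m$ and consider the curve $p(t)$ given by

$$z(t)=z+t^2u,\qquad V(t)=(1-t^2/2)V+t\,uv^\top.$$

It preserves index $0$ because $u_0=0$. Expanding,

$$Y(p(t))=Y(p)+tA+t^2\big(bb^\top-Y(p)\big)+o(t^2),\qquad A=u(Vv)^\top+(Vv)u^\top.$$

By convexity and (4), the second derivative of the loss of $c$ at $t=0$ is at most

$$2\big(\phi_R(b_cb_c^\top)-\ell_c\big)+8\beta\,|u_c|^2\,|V_cv|^2.$$

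Both $|u_c|^2$ and $|V_c|^2$ are $O(1+\operatorname{tr}Y(p)_c)$. By (5), the average of the last term over the $m$ choices of $v$ is $O((\beta+\ell_c)/m)$. Hence, for some $v$,

$$\frac{d^2}{dt^2}L_I(p(t))\Big|_{t=0}\le2(\eta+\varepsilon-L)+O(\varepsilon)(1+L).$$

The same derivative equals $\nabla^2L_I[p',p']+\nabla L_I[p'']$, where $p'=(0,uv^\top)$ and $p''=(2u,-V)$. By stationarity and (5), it is at least

$$-\tau\big(\|p'\|^2+\|p''\|\big)\ge-O(\varepsilon)(1+L).$$

In both cases $L\le\eta+O(\varepsilon)(1+L)$. Rearranging proves the lemma. ∎

**Lemma A.2 (Repair).** *Let $Y$ be a vector with $Y_0=1$ if $k=1$, or a positive semidefinite matrix with $Y_{00}=1$ if $k=2$. Suppose $|Y_c-\mathbb E_{\mu_c}B_a^k|\le\delta$ for every $c$. Then there is an order-$k$ solution of cost at most $\mathbb E_c\,\mu_c(a\notin R)+O(\delta)$.*

*Proof.* We may assume that $\delta$ is small, since every cost is at most one.

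For $k=1$, project each block of $Y$ onto $\Delta_C$. Correct each coordinate of $\mu_c$ to the new marginal by a maximal coupling. This changes the tuple with probability $O(\delta)$.

For $k=2$, let $P$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^C$. Let $T$ keep coordinate $0$ of a vector $w$ and replace each block $w_x$ by $Pw_x+w_0\mathbf 1/C$. The restriction of $T$ to a constraint fixes every $b_a$. So $Y'=TYT^\top\succeq0$ satisfies the hypothesis with $O(\delta)$ in place of $\delta$. Moreover, the rows in each block of $Y'$ sum to row $0$.

Let $f_x$ be block $x$ of column $0$ of $Y'$. Form $Y''$ by replacing each diagonal block $Y'_{xx}$ with $\operatorname{diag}(f_x)$. Each change is symmetric, has norm $O(\delta)$, and annihilates $\mathbf 1$. It is therefore $\succeq-O(\delta)P$.

The matrix $Y''_c$ is the moment matrix of the signed measure

$$a\longmapsto\prod_if_{x_i}(a_i)+\sum_{i<j}\big(Y''_{x_ix_j}-f_{x_i}f_{x_j}^\top\big)_{a_ia_j}\prod_{l\ne i,j}f_{x_l}(a_l).$$

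This holds because each $f_x$ sums to one and each matrix in parentheses has zero row and column sums. So $Y''_c$ lies in the range of the linear moment map. Applying a fixed right inverse to $Y''_c-\mathbb E_{\mu_c}B^2_a$ gives a signed measure $\nu_c$, within $O(\delta)$ of $\mu_c$, whose moment matrix is $Y''_c$.

Let $Y^{\rm unif}$ be the moment matrix of independent uniform labels. Their covariance is block diagonal with blocks $P/C$. If $\kappa$ is a large enough constant multiple of $\delta$, then

$$(1-\kappa)Y''+\kappa Y^{\rm unif}\succeq0,\qquad(1-\kappa)\nu_c(a)+\kappa C^{-r}\ge0.$$

These form a solution, and the cost has changed by $O(\delta)$. ∎

**Constructing the read-out.** At a stationary point, choose a minimizer $\mu_c$ in the definition of $\phi_R^0(Y(p)_c)$. Call $c$ *good* if $|Y(p)_c-\mathbb E_{\mu_c}B_a^k|\le\varepsilon$.

By Lemma A.1, the other constraints have weight at most $L/(\beta\varepsilon^2)=O(\varepsilon)$. Conditional on $c$ being good, the mean of $\mu_c(a\notin R)$ is at most $\eta+K_1\varepsilon$, for a constant $K_1$.

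Outputs in good constraints lie in a ball of radius $O(1)$. Fix a finite $\varepsilon$-net $Q$ of this ball and round every output to a nearest net point. On the ball, $Y(p)_c$ is $O(1)$-Lipschitz, independently of $m$. After rounding, good constraints therefore have moment mismatch at most $K_2\varepsilon$, for a constant $K_2$.

Call $(R,q_1,\dots,q_r)$, with $q_i\in Q$, a *type* if some $\mu$ has mismatch at most $K_2\varepsilon$ at these outputs. Its cost is the least $\mu(a\notin R)$ among such $\mu$. Let $\mathcal W$ be the polytope of distributions on types with mean cost at most $\eta+K_1\varepsilon$. This polytope does not depend on the dataset. It contains the distribution of rounded good constraints at every stationary point under consideration.

Fix $w\in\mathcal W$, and let $N=\lceil r_{\max}^2/\varepsilon\rceil$, where $r_{\max}$ is the largest arity. Build a dataset on $Q\times[N]$ by drawing a type from $w$ and attaching distinct uniformly random indices to its points. Assign output $q$ to $(q,j)$. By Lemma A.2, this dataset has an order-$k$ solution of cost at most $\eta+O(\varepsilon)$. It therefore has a labeling with error at most $G_k(\eta+O(\varepsilon))$.

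Let $\rho(q)$ be the empirical distribution of this labeling on the $N$ copies of $q$, labeling unused copies arbitrarily. Sampling indices with replacement changes probabilities by at most $r_{\max}^2/N\le\varepsilon$. So the table $\rho$ has error at most $G_k(\eta+O(\varepsilon))+\varepsilon$ under $w$.

There are finitely many tables with entries in $N^{-1}\mathbb Z$, and the error of each is linear in $w$. By the minimax theorem, one distribution on tables achieves the same bound for every $w\in\mathcal W$. Compose it with rounding to $Q$. The constraints that are not good add $O(\varepsilon)$ to the error. ∎

### A.4 Proof of Theorem 5.5

**The datasets.** By continuity of $G_2$, choose $I$ with $\mathrm{opt}(I)>\theta$ and an order-2 solution of cost strictly below $\eta$. Mix this solution with independent uniform labels, using a weight $\kappa>0$ that keeps the cost at most $\eta$. Now every $f_x(a)$ is positive. The covariance of the Gaussian $g$ in (3) dominates the block diagonal matrix with blocks $\kappa P/C$.

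Form $I_n$ from $\tilde I$ by making $\lceil nf_x(a)\rceil$ copies of $(x,a)$ and choosing independent uniform copies in every constraint. Then $\mathrm{opt}(I_n)\le\eta$.

**Free energy.** Let $\nu_{x,a}$ be the empirical distribution of outputs on the copies of $(x,a)$. Extend each $\ell_R$ multilinearly to distributions on $M$. Denote the resulting objectives on $I$ and $\tilde I$ by $\Lambda$ and $\tilde\Lambda$, so that $L_{I_n}(p)=\tilde\Lambda(\nu)$. With $H$ denoting entropy, put

$$F(\bar\nu)=\Lambda(\bar\nu)-\sum_xH(\bar\nu_x),\qquad\tilde F(\nu)=\tilde\Lambda(\nu)-\sum_{x,a}f_x(a)H(\nu_{x,a}).$$

Let $F^*=\min F$, and let $S$ be the compact set of minimizers. It lies in the interior of the product of simplices, because entropy has infinite inward slope at the boundary.

Write $\nu_{x,a}=\bar\nu_x+\xi_{x,a}$, where $\bar\nu_x=\sum_af_x(a)\nu_{x,a}$. Then $\sum_af_x(a)\xi_{x,a}=0$, and we call such directions *centered*. At $\xi=0$ we have $\tilde F=F(\bar\nu)$.

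**A barrier.** The derivative identities of Lemma 4.2 hold for $F$ and $\tilde F$, since the moment matching also covers terms that involve a single input. For centered $\xi$, equation (3) gives $\mathbb E\zeta=0$. So the derivative of $\tilde F$ in a centered direction vanishes at every interior collapsed point.

Split $g=g'+g''$ into independent Gaussians, where $g''$ has mean zero and block diagonal covariance with blocks $\kappa P/C$. Split $\zeta=\zeta'+\zeta''$ accordingly. At $\bar\nu\in S$ we use three facts:

- The Hessian of $F$ is positive semidefinite, so $\zeta'$ contributes a nonnegative amount.
- The $\zeta''_x$ are independent with mean zero, and $\Lambda$ is affine in each $\bar\nu_x$. Hence $\mathbb E\,\nabla^2\Lambda[\zeta'',\zeta'']=0$.
- The entropy satisfies $-\nabla^2H\succeq\mathrm{Id}$.

At the corresponding collapsed point, these give

$$\nabla^2\tilde F[\xi,\xi]\ge\sum_x\mathbb E|\zeta''_x|^2=\frac\kappa C\sum_{x,a}\Big|\xi_{x,a}-\frac1C\sum_{a'}\xi_{x,a'}\Big|^2.$$

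This is positive for every nonzero centered $\xi$.

By compactness and Taylor's theorem, there are an open neighborhood $U$ of $S$ and constants $\alpha_1,t_0>0$ such that

$$\tilde F(\nu)\ge F^*+\alpha_1|\xi|^2\qquad\text{when }\bar\nu\in U\text{ and }|\xi|\le t_0.$$

Outside $U$, the difference $F-F^*$ is bounded below by a positive constant. By uniform continuity, the same holds for $\tilde F-F^*$ when $|\xi|\le t_0$, after reducing $t_0$.

The error is multilinear in $\nu$ with coefficients in $[0,1]$, and by (1) it is at least $\mathrm{opt}(I)$ at $\xi=0$. Reduce $t_0$ again so that $|\xi|\le t_0$ implies error at least $\theta$ for every read-out. For some $\alpha>0$ we then have

$$\tilde F\ge F^*+2\alpha\quad\text{on the shell }\ \Sigma=\{t_0/2\le|\xi|\le t_0\}.$$

**Escape time.** There are polynomially many empirical distributions $\nu$. Each arises from at most $\exp\big(n\sum_{x,a}f_x(a)H(\nu_{x,a})+O(1)\big)$ configurations. Therefore

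$$\sum_{p\in\Sigma}e^{-nL_{I_n}(p)}\le e^{-n(F^*+2\alpha)+o(n)}.\tag{6}$$

Choose $\nu^*\in S$, and initialize every input of context $x$ independently from $\nu_x^*$. With probability $1-o(1)$, all empirical distributions are within $n^{-1/3}$ of their means. Each configuration in this event has $|\xi|=o(1)$ and initial probability

$$\exp\Big(-n\sum_xH(\nu_x^*)+o(n)\Big)=e^{nF^*+o(n)}\,e^{-nL_{I_n}(p)}.$$

The measure $e^{-nL_{I_n}}$ is invariant. By (6), the probability of starting in this event and being in $\Sigma$ at any given step is thus at most $e^{-2\alpha n+o(n)}$.

One step changes $\xi$ by $O(1/n)$, so for large $n$ the chain cannot jump across $\Sigma$. A union bound over $e^{\alpha n}$ steps shows that $|\xi|\le t_0$ throughout, with probability $1-o(1)$. ∎
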